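# The Hardness of Seeding Pattern Design in Time-constrained Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-constrained adaptive influence maximization, seed users are deployed while a cascade is being observed, and only the influence obtained by a deadline counts. The policies of Tong, Wang, Dong and Li select nodes by the greedy rule and differ in their *seeding pattern*, which decides how many nodes to select in each step. We prove limits on this approach under the independent cascade model. First, with the greedy rule fixed, it is PSPACE-hard to approximate the best seeding pattern within a factor of $3/8$. Second, there are instances on which the greedy rule obtains less than $3/8$ of the optimal adaptive influence under every seeding pattern. Third, for unrestricted policies, deciding exactly whether adaptivity helps is PSPACE-complete with only two seeds. All three results hold on acyclic graphs with edge probabilities in $\{1/2,1\}$ on which expected influence can be computed exactly in polynomial time.

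## I. Introduction

Influence maximization (**IM**) asks for a small set of seed users whose cascade reaches as many users as possible [2]. The greedy algorithm is a $(1-1/e)$-approximation for IM. It keeps this guarantee when a time limit is imposed (**TIM**) [4], and also when each seed is chosen after the earlier cascades have ended (**AIM**) [5]. Tong *et al.* [1] combined the two settings in the Time-constrained Adaptive Influence Maximization (**TAIM**) problem, where waiting yields feedback but uses up diffusion rounds.

**Problem Formulation.** In [1], a policy is divided into a node selection rule and a seeding pattern. The greedy rule is adopted for the former, and five policies are obtained by varying the latter. That paper also shows, by a reduction from a #P-hard counting problem, that an exactly optimal policy is hard to compute. This leaves open whether a better pattern could restore the ratio $1-1/e$, and whether a nearly best pattern can be found efficiently. We answer both questions negatively, the second assuming PSPACE $\ne$ BPP.

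**A Key Observation.** The greedy rule ranks nodes by expected influence and ignores when their feedback arrives. A difference of one user can make it prefer a seed whose cascade is revealed too late to be useful. Differences of the same size can make it evaluate a Boolean circuit, whose inputs are the pattern's decisions to wait and the observed edge states. We build a network in which the greedy rule verifies an interactive proof, with the pattern as the prover. Early feedback is available only if the proof is accepted.

**Contributions.**

- With the greedy rule fixed, it is PSPACE-hard to approximate the best seeding pattern within a factor of $3/8$ (Theorem 1). This concerns pattern design and does not assert the same hardness for policies that choose their nodes freely.
- On some instances, every pattern obtains less than $3/8$ of the adaptive optimum under the greedy rule, whatever its running time (Corollary 1). The same construction shows that, without a deadline, adaptive greedy can beat non-adaptive greedy by a factor above $8/3$ (Corollary 2).
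- For unrestricted policies, deciding whether the adaptive optimum exceeds the non-adaptive optimum is PSPACE-complete with two seeds (Theorem 2). This raises the exact hardness in [1] from #P to PSPACE, which is best possible.

**Roadmap.** Sec. II reviews related work, and Sec. III gives the definitions. Sec. IV states the hardness results, and Sec. V constructs the instances for Theorem 1. Sec. VI concludes. Theorem 2 is proved in the Appendix.

## II. Related Work

**TAIM and the Adaptive Gap.** Vaswani and Lakshmanan [6] showed that adaptive submodularity fails under a bounded horizon. The adaptive gap is the worst-case ratio between the adaptive and non-adaptive optima. For AIM, the lower bound $e/(e-1)$ of Chen and Peng [7] was recently raised to $(3+\sqrt5)/2\approx2.618$ by de Azevedo and Hennebelle [8]. These bounds carry over to TAIM with a long deadline. They limit policies that spend the whole budget at once, and do not limit patterns that may wait.

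A gap of about $3.14$ is stated in [1]. The ratio of the two expressions derived there, however, tends to $(e^2-2)/(e(e-1))\approx1.15$. We therefore regard [8] as the best known bound.

**Greedy Seeding.** Chen *et al.* [9] compare adaptive and non-adaptive greedy, and leave open how much better the former can be under the independent cascade model. Combining [5] and [8] gives a factor of about $1.65$. We borrow two devices that appear in [9]: the geometrically decreasing decoys of the classical bad example for greedy, and a small overlap through which feedback changes a greedy choice. Our batches prescribe how often each node is seeded, which is close in spirit to the comparison with independent sampling in [8].

**Complexity.** PSPACE-hardness of stochastic decision problems goes back to Papadimitriou [10]. Condon *et al.* [11] derived hardness of approximation for such problems from interactive proofs. Simulating a circuit by a greedy algorithm is familiar from P-completeness [14]. The Appendix uses a stopping problem related to the linear correlation model of [16], and makes winning strategies unique, in the spirit of [15]. We know of no earlier hardness of approximation for seeding patterns.

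## III. Preliminaries

### A. Diffusion Model

In the independent cascade model, each edge $e$ of a directed graph is independently *live* with probability $p_e$ and *dead* otherwise. Its state is observed in the round after its tail becomes active. *Time* $t$ means the moment after $t$ rounds. Under a deadline $T$, a node seeded at time $t$ *reaches* the nodes at live distance at most $T-t$ from it. The influence is the number of nodes reached by some seed.

In our constructions, an edge has probability $1$ unless stated otherwise, and a *leaf* is a node without outgoing edges.

### B. Seeding Process and Policy

At each time $t=0,\dots,T-1$, a *policy* selects a possibly empty set of seeds from its observations so far. It selects at most $K$ seeds in total. Its *value* is its expected influence. Let $A_{opt}$ be the largest value of a policy, and $N_{opt}$ the largest value of a policy that seeds only at time $0$. We assume that $T$ is given in unary.

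**Definition 1 (Gain).** Let $U$ be the status observed at time $t$, and let $S$ contain the seeds already chosen in this step. As in [1], $g(U,S,T-t)$ is the conditional expected influence if no further seeds are selected. The *gain* of $v$ is $g(U,S+v,T-t)-g(U,S,T-t)$.

**Definition 2 (Seeding Pattern).** A *pattern* specifies the number of seeds in each step. It may be randomized and may depend on the entire history. The *greedy rule* selects these seeds one by one, each with maximum gain. The value of a pattern is that of the resulting policy. Our bounds hold however ties are broken.

**Lemma 1.** (a) The value of a policy is the expected sum of the gains of its seeds. (b) A node $z$ contributes to the gain of $v$ at most the unconditional probability of a live path from $v$ to $z$.

*Proof.* The gain of a seed is the conditional expected number of nodes reached by it and by no earlier seed. Summing gives (a). If $v$ reaches $z$ through an already active node, then an earlier seed also reaches $z$. Hence only paths of inactive nodes count toward the gain. Their edges are unobserved, which gives (b). ∎

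### C. Problem Formulation

**Problem 1 (Pattern Design).** Given a TAIM instance, find a pattern of maximum value.

We reduce from the following problem. For a Boolean circuit $C$ and independent fair bits $x_1,\dots,x_s$, let

$$\mathrm{val}(C)=\max_{y_1\in\{0,1\}}\mathbb E_{x_1}\cdots\max_{y_s\in\{0,1\}}\mathbb E_{x_s}\,C(y_1,x_1,\dots,y_s,x_s).$$

**Problem 2.** Distinguish $\mathrm{val}(C)=1$ from $\mathrm{val}(C)\le\epsilon$, where $\epsilon=10^{-4}$.

Every language in PSPACE has a public-coin interactive proof with perfect completeness and arbitrarily small constant soundness error [12], [13]. Taking $C$ to be the verifier's decision, padded with dummy bits, shows that Problem 2 is PSPACE-hard.

## IV. Theoretical Analysis

### A. Hardness of Pattern Design

**Theorem 1.** Given a TAIM instance and a number $\Lambda\ge1$, it is PSPACE-hard to distinguish the following cases under the greedy rule:

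- (Yes) some pattern has value at least $\Lambda$;
- (No) every pattern has value at most $0.373\Lambda$.

This holds on acyclic graphs with probabilities in $\{1/2,1\}$ on which $g$ is exactly computable in polynomial time, and with $A_{opt}\ge\Lambda$ in both cases.

*Proof.* See Sec. V. ∎

**Corollary 1.** Under the greedy rule:

(a) Unless PSPACE $=$ BPP, no randomized polynomial-time pattern always obtains $3/8$ of the value of the best pattern.

(b) There are instances on which every pattern has value less than $\frac38A_{opt}$.

*Proof.* On the instances of Theorem 1, a polynomial-time pattern can be simulated in polynomial time. Polynomially many simulations distinguish a value of at least $0.375\Lambda$ from one of at most $0.373\Lambda$, which proves (a). Any No instance proves (b). ∎

**Remark 1.** The pattern that spends everything at time $0$ has value at least $(1-1/e)N_{opt}$ [3]. Replacing $0.373$ by $0.24$ in Theorem 1 would therefore imply a larger adaptive gap than the bound in [8].

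### B. Hardness with Two Seeds

**Theorem 2.** Deciding whether $A_{opt}>N_{opt}$ is PSPACE-complete. It remains so for $K=2$ on acyclic graphs with in-degrees at most two and probabilities in $\{1/2,1\}$, on which $g$ and $N_{opt}$ are exactly computable in polynomial time. On these graphs it is also PSPACE-hard to determine how many seeds an optimal policy selects at time $0$.

*Proof.* See Appendix. ∎

The difference $A_{opt}-N_{opt}$ in this reduction is exponentially small, so Theorem 2 concerns exact optimization only.

## V. Hard Instance Design

The instance consists of a *controller* and many copies of a *module*. The modules carry almost all of the influence. The controller operates a switch that determines how the greedy rule treats them.

### A. The Tree

Let $h$ be a multiple of $10$, and let $d=0.3h$. Consider a complete binary tree of height $h$ whose edges point toward the root and have probability $1/2$. Let $u_j$ be the probability that some node of depth $j$ has a live path to the root. Then

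$$u_0=1,\qquad u_{j+1}=u_j-u_j^2/4.$$

Thus $u_j\to0$ and $1/u_{j+1}-1/u_j=1/(4-u_j)$. This gives Kolmogorov's classical estimate $ju_j\to4$.

List the nodes of depths $h,h-1,\dots,d$ as $w_1,\dots,w_L$, deepest first, and let $j_r$ be the depth of $w_r$. Call $w_r$ *clear* if none of $w_1,\dots,w_{r-1}$ has a live path to a node on the path from $w_r$ to the root. Let $c_r>0$ be the probability of this event. Let $\nu_r$ be the probability that $w_r$ has a live path to the root while no node of depth $h$ has one. Finally, put

$$m=\frac1{u_d}\sum_{j=d}^{h-1}(u_j-u_{j+1})\left(\frac{u_h}{u_{h-j}}\right)^2\in(0,1).$$

**Lemma 2.** We have $\sum_rc_r2^{-j_r}=u_d$ and $\sum_rc_r\nu_r\le mu_d$. As $h\to\infty$,

$$u_h/u_d\to0.3,\qquad m\to0.91+0.6\ln0.3=0.18761\ldots$$

*Proof.* Whether $w_r$ is clear does not depend on the edges of its own path to the root. Hence $c_r2^{-j_r}$ is the probability that $w_r$ is the first listed node with a live path to the root. The sum over the nodes of depth $j$ is $u_j-u_{j+1}$ for $j<h$, and $u_h$ for $j=h$. This proves the first identity.

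If $j_r=h$, then $\nu_r=0$. Suppose $j_r=j<h$. The subtrees hanging off the path of $w_r$ have heights $h-j,\dots,h-1$, and none may connect a node of depth $h$ to that path. Since $1-u_i/2\le(1-u_i/4)^2=(u_{i+1}/u_i)^2$,

$$\nu_r\le2^{-j}\prod_{i=h-j}^{h-1}(1-u_i/2)\le2^{-j}\left(\frac{u_h}{u_{h-j}}\right)^2.$$

Summing by depth proves the inequality.

Uniformly for $d\le j<h$, we have $(u_j-u_{j+1})/u_d=(1+o(1))\,d/j^2$. The ratio $u_h/u_{h-j}$ is at most $1$ and tends to $1-x$ when $j/h\to x<1$. By bounded convergence, $m\to0.3\int_{0.3}^1(1-x)^2x^{-2}\,dx$, which is the stated limit. ∎

**Parameters.** For a large integer $k$, define

$$\beta=\frac{(k+L-1)u_h}{(1-\epsilon)u_d},\qquad\lambda=1-\frac{1-m}{\beta}.$$

Let $J$ be the largest integer with $\lambda^J\ge m$, and put $\alpha_\ell=\lambda^{\ell-1}/\beta$ for $1\le\ell\le J$. Summing the geometric series gives

$$1-(1-m)(\alpha_1+\dots+\alpha_\ell)=\lambda^\ell\qquad(0\le\ell\le J).\tag{1}$$

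In particular, $\alpha_{J+1}:=1-\sum_{\ell\le J}\alpha_\ell$ is nonnegative, so $\sum_{\ell\le J}\lambda^{\ell-1}\le\beta$.

Write $b=u_h/((1-\epsilon)u_d)$. As $k\to\infty$, we have $\beta/k\to b$, $\lambda^J\to m$ and $J/k\to b\ln(1/m)/(1-m)$. Therefore

$$\frac{\beta+(k-J)\lambda^J}{k}\to b+m-\frac{bm\ln(1/m)}{1-m}.$$

By Lemma 2, as $h\to\infty$ this limit tends to approximately $0.3717$, and the limit of $J/k$ tends to approximately $0.618$. We can therefore fix $h$, and then $k\ge3/\epsilon$, so that $1\le J<k$ and

$$\sum_{\ell=1}^J\lambda^{\ell-1}+(k-J)\lambda^J\le0.372\,k.\tag{2}$$

All parameters defined so far are now rational constants, independent of $C$.

### B. The Modules

Let $q$ be the number of stages of the controller in Sec. V-C. It depends only on $C$ and is linear in its size. We build $q$ identical modules and set

$$D=h+2,\qquad T=q+qkD,\qquad K=q+qk.$$

The integers $n$ and $W$ below are fixed in Sec. V-C. Each module has the following parts.

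- (**Trees**) There are $k+L-1$ *cohorts*, numbered $2-L,\dots,k$. Each cohort has $n$ copies of the tree, divided into *groups* $\ell=1,\dots,J+1$ of sizes $\alpha_\ell n$. Every root points to $W$ new leaves, called *heavy*.
- (**Batches**) A *batch of phase* $i\in\{1,\dots,k\}$ is any node set obtained as follows. For every $r\le L$ and $\ell\le J+1$, choose exactly $(1-\epsilon)c_r\alpha_\ell n$ trees from group $\ell$ of cohort $i-r+1$, and take their copies of $w_r$. A batch has at most one node in each tree.
- (**Decoys**) For $\ell\le J$, *decoy* $\ell$ consists of all nodes of depth $h$ in group $\ell$ of all cohorts. Batches and decoys are both called *packages*.
- (**Chains**) Each package has its own chain $p_T\to\dots\to p_1\to p_0$, and $p_0$ is its *hub*. The hub has a new path of length $h+1-j$ to each node of depth $j$ in the package. Two further new paths of length $T$, called *tails*, start at the hub. Each of $p_1,\dots,p_T$ points to two new *switch leaves*.
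- (**Bonuses**) Let $Z$ be the number of non-heavy nodes in the module so far. All hubs of phase $i$ point to a common block of $(k+1-i)Z$ new leaves. Each decoy hub points to its own block of $(k+1)Z$ new leaves, which are also switch leaves.

Every path from a hub to a heavy leaf has length $D$. We call $p_j$ *timely* at time $t$ if $t+j\le T-D$. A chain node that is not timely reaches no heavy leaf.

The gain of a chain node is the sum of its *heavy gain*, its *bonus gain*, and a remainder between $0$ and $Z-1$. Put

$$\Omega=(1-\epsilon)\,n\,u_d\,W.$$

In an untouched module, a timely chain node of a batch has heavy gain $\Omega$ by Lemma 2. For decoy $\ell$, the heavy gain is $(k+L-1)\alpha_\ell nu_hW=\lambda^{\ell-1}\Omega$. By Lemma 1(b), the heavy gain of a chain node never exceeds $\Omega$.

### C. The Controller

The controller is a sequence of $q$ stages of two types.

- (**Coin**) The stage has one *candidate* node, with an edge of probability $1/2$ to a new node $\rho$.
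- (**Test**) The stage has candidates $0$ and $1$, a threshold $\theta\in\{1,3\}$, and one or two *input* nodes from earlier stages. For each input, four new leaves receive edges from that input and from candidate $1$. The *output* is the label of the candidate that gets selected.

For $i=1,\dots,s$, we place a coin for $y_i$ and then a coin for $x_i$. Each coin is immediately followed by two tests whose only input is its node $\rho$, first with $\theta=1$ and then with $\theta=3$. The *reading* of the coin is $0$ if the first test outputs $1$. Otherwise it is $1$ if the second test outputs $0$, and $\bot$ if not.

We let $y_i=1$ exactly when the coin for $y_i$ reads $\bot$. We let $x_i=1$ exactly when the edge of the coin for $x_i$ is live. The controller *accepts* if no $x$-coin reads $\bot$ and $C$ evaluates to $1$ on the $y_i$ and the readings of the $x$-coins.

Express acceptance as a circuit of NOR gates in the outputs of the above tests. Append one test with $\theta=1$ for each gate, in topological order and ending with the output gate. Its inputs are the candidates $1$ of the stages that feed the gate.

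Candidate $1$ of the last stage also points to all switch leaves of all modules. The *switch is on* once this candidate has been selected. In every test, add new leaves to one candidate so that the out-degree of candidate $1$ exceeds that of candidate $0$ by exactly $\theta$.

**Sizes.** Let $Z'$ be the total number of non-heavy nodes so far, and set $W=qZ'$. The candidates of stage $i$ point to a common new block of $2\Omega+(q-i)Z'$ leaves. Finally, add $K$ *fillers*, each a new node pointing to $2W$ new leaves.

Choose $n=\Theta(\log q)$ so that $(1-\epsilon)nu_d$ and all prescribed numbers of trees are integers, and so that

$$3W\le\epsilon\Omega,\qquad W\le(1-\lambda)\lambda^J\Omega,\qquad\Pr[\mathcal E]\ge1-\epsilon.\tag{3}$$

Here $\mathcal E$ is the event that, for every module, cohort, group $\ell$ and index $r$, the node $w_r$ is clear in at least $(1-\epsilon)c_r\alpha_\ell n$ trees of the group. The first two conditions hold once $n$ exceeds a constant. The third follows from Hoeffding's inequality and a union bound over $O(q)$ events.

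Each phase has at most $2^{nL}=q^{O(1)}$ batches, so the construction takes polynomial time, although with a very large exponent. The graph is acyclic. The activation of any one node depends on only constantly many edges of probability $1/2$, namely those of one tree or one coin. Hence $g$ can be computed exactly in polynomial time by enumeration.

### D. Behavior of the Greedy Rule

A package is *used* once a node of its chain has been selected.

**Lemma 3.** Under any pattern, the $i$-th selection for $i\le q$ is a candidate of stage $i$ and has gain at most $3\Omega$. Every later selection is a filler or a timely chain node of an unused package.

*Proof.* Suppose the first $i-1$ selections are as claimed. A candidate of stage $i$ has gain between $2\Omega+(q-i)Z'+1$ and $2\Omega+W$. A candidate of a later stage has gain at most $2\Omega+(q-i)Z'$. Every other node has gain at most $\Omega+W<2\Omega$. This proves the first claim.

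Afterward, a filler of gain $2W+1$ is always available. Apart from fillers and chain nodes with positive heavy gain, every node has gain at most $W+Z'\le2W$. A chain node with positive heavy gain is timely. Its package is unused, because by induction any earlier use was also timely and would leave no heavy gain. ∎

**Lemma 4.** Under any pattern, the switch is on by time $T-D$ with probability at most $\mathrm{val}(C)$. If $\mathrm{val}(C)=1$, some pattern always turns it on before time $q$, using $q$ seeds.

*Proof.* Consider a test whose candidate is selected by time $T-D$. Let $\sigma$ be the conditional expected number of its inputs reached by earlier seeds. All out-neighbors of its two candidates are leaves, and earlier seeds can reach only those shared with the inputs. The gain of candidate $1$ therefore exceeds that of candidate $0$ by $\theta-4\sigma$.

A gate thus outputs $1$ exactly when none of its inputs was selected, so it computes NOR. For an input $\rho$, the value of $\sigma$ is $0$, $1$ or $1/2$ according as the coin's edge is observed dead, observed live or unobserved. Consequently, a reading other than $\bot$ is the true state of the edge. If the switch is on by time $T-D$, then $C(y_1,x_1,\dots,y_s,x_s)=1$.

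By Lemma 3, $y_i$ is determined before the coin for $x_i$ is selected. (Set $y_i=0$ if its tests are never completed.) The pattern therefore induces a strategy that chooses each $y_i$ without information about $x_i,\dots,x_s$. This strategy wins with probability at most $\mathrm{val}(C)$.

Conversely, a coin reads $\bot$ if it and its two tests are selected in the same step. It reads its true state if the step ends right after the coin. Given a strategy that always wins, end a step after every $x$-coin, and after every $y$-coin for which the strategy prescribes $0$. The bits $x_1,\dots,x_{i-1}$ are known at the start of the step containing the coin for $y_i$, so this is a valid pattern. It takes at most $2s+1\le q$ steps. ∎

**Lemma 5.** Suppose the greedy rule selects a chain node $p_j$ at time $t$. If the switch is on, then $j=0$. If it is off, then $t+j=T-D$.

*Proof.* By Lemma 3, the node is timely and its package is unused. All timely nodes of this chain have the same gain outside the chain, its attached leaves and the tails. Increasing $j$ by one adds one chain node and loses two tail nodes. It also adds two switch leaves exactly when the switch is off. The net change is $-1$ when the switch is on and $+1$ when it is off. ∎

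**Lemma 6.** Suppose the switch is turned on before time $q$ using $q$ seeds, and one seed is then selected at each of the times $q,q+D,\dots,T-D$. On the event $\mathcal E$, each of these $qk$ seeds has gain at least $\Omega$.

*Proof.* We show by induction that the rule uses one batch of phase $1$ in every module, then one batch of phase $2$ in every module, and so on. By Lemma 5, packages are used through their hubs. Hence all earlier cascades in the trees have ended at each selection.

Let $i$ be the current phase, and take a module not yet served in this phase. In cohort $i-r+1$, the earlier batches contained only copies of $w_1,\dots,w_{r-1}$. So in each tree of this cohort where $w_r$ is clear, its path to the root is inactive and unobserved. On $\mathcal E$, some batch of phase $i$ consists entirely of such nodes. Its hub has heavy gain $\Omega$ and total gain at least $\Omega+(k+1-i)Z$, which exceeds that of a filler.

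The decoy bonuses are already reached through the switch, and the bonuses of served phases are reached as well. Apart from the chain nodes of phase $i$ in unserved modules, every chain node thus has bonus gain at most $(k-i)Z$. Its total gain is at most $\Omega+(k+1-i)Z-1$. The rule therefore selects a batch of phase $i$ in an unserved module, with gain at least $\Omega$. ∎

**Lemma 7.** In every run, the gains sum to at most $(1+2\epsilon)qk\Omega$. If the switch is not on by time $T-D$, they sum to at most $(0.372+2\epsilon)qk\Omega$.

*Proof.* The controller contributes at most $3q\Omega\le\epsilon qk\Omega$. Each of the at most $qk$ later seeds gains at most $3W\le\epsilon\Omega$ outside the heavy leaves. Since heavy gains are at most $\Omega$, the first claim follows.

Now suppose the switch is not on by time $T-D$. Packages are used only at times up to $T-D$, and by Lemma 5 their hubs become active exactly at time $T-D$. Hence no tree edge is observed before any package is used.

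Consider a module in which exactly the decoys $1,\dots,\ell-1$ have been used, where $\ell\le J+1$. Put $\phi=\alpha_1+\dots+\alpha_{\ell-1}$. By Lemma 2 and Eq. (1), a timely chain node of any batch has heavy gain

$$(1-\epsilon)nW\sum_rc_r\left[(1-\phi)2^{-j_r}+\phi\nu_r\right]\le\bigl(1-(1-m)\phi\bigr)\Omega=\lambda^{\ell-1}\Omega.$$

For $\ell\le J$, the hub of decoy $\ell$ has gain at least $\lambda^{\ell-1}\Omega+(k+1)Z$, because different decoys lie in different trees. This exceeds the gain of every chain node of a batch. By Eq. (3) and $Z\le W$, it also exceeds the gain of every chain node of a later decoy.

The first packages used in a module are therefore the decoys $1,\dots,J$, in order. After them, every batch has heavy gain at most $\lambda^J\Omega$. Further selections cannot raise this gain, since nothing is observed in the trees.

Charge $\lambda^J\Omega$ to each of the at most $qk$ later seeds, and the excess $(\lambda^{\ell-1}-\lambda^J)\Omega$ to decoy $\ell$ of each module. By Eq. (2), the heavy gains sum to at most $0.372\,qk\Omega$. ∎

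### E. Proof of Theorem 1

Set $\Lambda=(1-\epsilon)qk\Omega$. If $\mathrm{val}(C)=1$, then Lemmas 1, 4 and 6 give a pattern of value at least $\Pr[\mathcal E]\,qk\Omega\ge\Lambda$. If $\mathrm{val}(C)\le\epsilon$, then Lemmas 1, 4 and 7 bound the value of every pattern by

$$(0.372+3\epsilon)\,qk\Omega<0.373\Lambda.$$

In either case, an unrestricted policy can ignore the controller and serve the phases in order at the times in Lemma 6. Each time it seeds a hub of maximum heavy gain for the current module and phase. On $\mathcal E$ this heavy gain is always $\Omega$, so $A_{opt}\ge\Lambda$. ∎

**Remark 2.** Every comparison of gains in Lemmas 3–7 has a margin of at least one. The Yes and No bounds therefore persist when the greedy rule uses estimates whose additive errors are all below $1/2$.

**Corollary 2.** Without a deadline and under full-adoption feedback, there are independent cascade instances on which adaptive greedy obtains more than $8/3$ times the influence of non-adaptive greedy.

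*Proof.* Use the same graph and budget with $s=1$ and $C\equiv1$, and remove the deadline. Every chain node is then timely. Lemma 3 and the behavior of the tests are unchanged. Lemma 5 served only to determine what is observed in the trees, which is now fixed by the feedback model.

Adaptive greedy observes every coin, so it turns the switch on. It also lets each cascade end, so the proof of Lemma 6 gives it value at least $\Lambda$. Non-adaptive greedy reads $\bot$ from every coin and observes no tree edge. The proof of Lemma 7 bounds its value by $(0.372+2\epsilon)qk\Omega<\frac38\Lambda$. ∎

## VI. Conclusion

Under the greedy node selection rule, no seeding pattern can guarantee $3/8$ of the adaptive optimum, and obtaining $3/8$ of the best pattern is PSPACE-hard. With unrestricted node selection, exactly timing a single additional seed is already PSPACE-hard. A policy for TAIM with a guarantee of $3/8$ or more must depart from the greedy rule, for example by giving weight to early feedback. We do not determine the best ratio that such policies can achieve.

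## Appendix: Proof of Theorem 2

The notation in this appendix is independent of Sec. V. Both $A_{opt}$ and $N_{opt}$ can be computed by a depth-first traversal of all choices and edge states. The depth is polynomial, and the product of the denominators of the edge probabilities is a common denominator for all values. Hence the problem is in PSPACE.

For hardness, we use a stopping problem. Independent fair bits $x_1,\dots,x_n$ are revealed at times $1,\dots,n$. A player must stop at some time $\tau\in\{0,\dots,n\}$ and receives $R_\tau$, where

$$R_t=a_{t,0}+\sum_{i=1}^na_{t,i}x_i,\qquad a_{t,i}=0\ \text{ for } i>t.$$

**Lemma 8.** From a quantified Boolean formula $F$, one can compute in polynomial time such a problem, with dyadic coefficients, for which:

- (a) $\mathbb ER_t\le0<R_0$ for every $t\ge1$;
- (b) the maximum of $\mathbb ER_\tau$ over stopping times $\tau\ge1$ is $2R_0$ if $F$ is true, and $0$ otherwise.

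*Proof.* Let $F=Q_1z_1\cdots Q_sz_s\,\psi$ with $\psi$ in CNF. Let $F_i$ be its truth value once $z_1,\dots,z_i$ are fixed. For $i=1,\dots,s$, we reveal random bits $b_i^0,b_i^1,z_i$ in this order. The first two are guesses of $F_i$ for the two values of $z_i$.

Put $\gamma_0=1$ and $\gamma_i=b_i^{z_i}$. Let $\circ_i$ be $\vee$ if $Q_i=\exists$, and $\wedge$ otherwise. We use the constraints

$$A_i:\quad\gamma_{i-1}=b_i^0\circ_ib_i^1\qquad(1\le i\le s),$$

together with $\gamma_s\vee\neg\psi$, and $\neg\gamma_s\vee\kappa$ for each clause $\kappa$ of $\psi$. The constraints of the last two kinds jointly say that $\gamma_s=F_s$. Each constraint is a DNF of polynomial size in the bits. By repeating constraints, we may assume that their number $M$ is a power of two and at least $4$.

After $z_s$, we reveal $\log_2M$ bits forming a random constraint index. Then, while dummy bits are revealed, we make one *offer* for each term of each constraint. To define it, extend the term by the literals saying that the index names this constraint. The offer is $1$ minus the number of false literals in the extended term. One last step without an offer follows.

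Let $\delta_i=8^{i-s}/M$. A fee of $\delta_i/2$ is charged when $z_i$ is revealed, and a fee of $1-1/M$ is charged when the first index bit is revealed. Stopping at a time $t\ge1$ pays the current offer, if any, minus the fees charged so far. Finally, $R_0=\delta_0/2$. These rewards are affine in the revealed bits. Each offer contains at least two index literals, which gives (a).

We claim that just after $z_i$ is revealed, the optimal expected payoff, ignoring past fees, is

$$\delta_i\cdot\mathbf 1[A_1,\dots,A_i\text{ hold and }\gamma_i=F_i].\tag{4}$$

Once the index is known, the best payoff is $1$ if the indexed constraint holds, and $0$ otherwise. The fee $1-1/M$ therefore leaves a profit of $1/M$ if all constraints hold, and no profit otherwise. This proves (4) for $i=s$.

Assume (4) for $i$, and consider the moment just before $z_i$ is revealed. Paying $\delta_i/2$ is profitable only if the indicator in (4) equals $1$ for both values of $z_i$, and the profit is then $\delta_i/2$. This requires both guesses to be correct, which has probability $1/4$. For correct guesses, $A_i$ is equivalent to $\gamma_{i-1}=F_{i-1}$. As $\delta_{i-1}=\delta_i/8$, this proves (4) for $i-1$. The case $i=0$, with stopping at time $0$ excluded, is (b). ∎

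**Reduction.** Scale the rewards by a power of two so that $\sum_{i=0}^n|a_{t,i}|<1/2$ for all $t$. Let all coefficients be multiples of $2^{-B}$, where $B\ge1$ is polynomially bounded. Put $\omega=B+1/2$ and $T=n+B+1$.

Let $\xi$ be a multiple of $2^{-B}$ with $|\xi|<1/2$, and write $1/2-\xi=\sum_{j=1}^Be_j2^{-j}$ in binary. A *node of offset* $\xi$ has one new outgoing path for each $j$. This path consists of $j$ edges of probability $1/2$ if $e_j=1$, and of one edge of probability $1$ if $e_j=0$. Counting itself, the node activates $1+\sum_j(1-e_j2^{-j})=\omega+\xi$ nodes in expectation. The graph has three parts.

- (**Clock**) Create a path $o_0\to\dots\to o_{n-1}$. Add an edge of probability $1/2$ from $o_{i-1}$ to a new node $\rho_i$, and identify its state with $x_i$. If $o_0$ is seeded at time $0$, then $x_i$ is observed at time $i$.
- (**Rewards**) For $t=0,\dots,n$, create a node $v_t$ pointing to a new node of offset $\sum_{i=0}^na_{t,i}$. For each $i\ge1$, both $v_t$ and $\rho_i$ point to a new node of offset $-a_{t,i}$.
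- (**Deadlines**) Let $H$ be one more than the number of nodes so far. Attach $2H$ new paths of length $T$ to $o_0$. Attach $H$ new paths of length $T-t$, and $Ht$ new leaves, to $v_t$.

Set $K=2$. All in-degrees are at most two, and the ancestors of any node induce a tree directed toward it. Hence $g$ is computable in polynomial time by dynamic programming, and $N_{opt}$ by trying all pairs.

**Optimal Policy.** Call a run *proper* if it seeds $o_0$ at time $0$ and some $v_t$ at a time at most $t$. A proper run reaches $3HT$ nodes of the last part. Any other run reaches at most $3HT-H$ of them, and so fewer than $3HT$ nodes in total.

An optimal policy therefore seeds $o_0$ at time $0$. Suppose it were about to make an improper second selection, or to let time $n$ pass without one. Seeding $v_n$ at that moment would be strictly better. So every optimal policy is proper with probability one.

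Seeding $v_t$ before time $t$ reaches the same nodes as seeding it at time $t$. A proper policy thus amounts to a stopping time $\tau$ at which $v_\tau$ is seeded. Any observed edges behind the offset nodes are independent of the unrevealed bits and act only as private randomness.

The seed $v_\tau$ newly activates its own offset node and those it shares with the nodes $\rho_i$ for which $x_i=0$. The edges behind these nodes are unobserved. Given all the bits and the observations up to time $\tau$, its expected contribution is

$$HT+1+\omega+\sum_{i=0}^na_{\tau,i}+\sum_{i=1}^n(1-x_i)(\omega-a_{\tau,i})=HT+1+\omega\Bigl(1+\sum_{i=1}^n(1-x_i)\Bigr)+R_\tau.$$

The value of the policy is therefore $f_0+\mathbb ER_\tau$, where $f_0$ does not depend on $\tau$.

By Lemma 8(a), $N_{opt}=f_0+R_0$. If $F$ is true, then $A_{opt}=f_0+2R_0>N_{opt}$, and every optimal policy selects exactly one seed at time $0$. If $F$ is false, then $A_{opt}=N_{opt}$, and every optimal policy selects both $o_0$ and $v_0$ at time $0$. Since deciding $F$ is PSPACE-hard, the theorem follows. ∎
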